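# Online revision of risk prediction models with Type I guarantees in every time window and every subgroup

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Objective:** Feng et al. bounded the Type I regret (excess loss over a locked model) and Type II regret (excess loss over an oracle) of Bayesian logistic revision. Their Type I bound grows with the horizon and concerns the whole population over the whole period. We ask how small Type I regret can be in all time windows and in $m$ overlapping subgroups at once.

**Materials and Methods:** We add a *guard* to an arbitrary reviser. The guard mixes the revised and locked predictions, with a weight set by the recent losses in the current patient's subgroups. The data may be adversarial.

**Results:** Suppose that a fraction $\varepsilon$ of the oracle's gain over the locked model may be given up. The smallest achievable bound on cumulative Type I regret, over all windows and subgroups, is then

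$$\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon}\left[\log\frac m\varepsilon+\log\left(1+\sqrt\varepsilon\log m\right)+O(1)\right].$$

The $O(1)$ term lies in $[-5,13]$ for all $m\ge1$ and $\varepsilon\in(0,1)$. A second guard lets the Type I bound grow with the benefit already delivered. It increases Type II regret by only a constant, whose optimal value we find exactly.

**Discussion:** Neither Type I bound involves the horizon, the dimension or the prior. The lower bounds apply to all revisers, even against a known, static, one-dimensional oracle.

**Conclusions:** Non-inferiority can be enforced in every window and every subgroup at an essentially optimal cost in Type II regret.

## BACKGROUND

Feng, Gossmann, Sahiner and Pirracchio [1] revise a deployed risk model by Bayesian logistic regression (BLR) or by a version with a Markov prior (MarBLR). With $d$ parameters, horizon $T$, shift probability $\alpha$ and shift scale $\delta$, their cumulative Type I bound for MarBLR has order

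$$d\log(1+T/d)+d\alpha T\log(1+\delta^2T/d).$$

They point out two limitations. The revised model can be worse than the locked one for part of the period, and it can be worse within a subgroup. Their remedy for the second is a separate reviser for each subgroup, which requires disjoint subgroups.

Type II bounds have since improved. For an oracle of path length $P$, Zhang et al. [2] obtain $\tilde O(d+dT^{1/3}P^{2/3})$ in logistic regression, and Li et al. [3] find the optimal dimension dependence for exp-concave losses up to logarithms. These results do not give a horizon-free comparison with a locked model.

Small regret to a designated baseline is studied in [4–6], and overlapping subgroups in [7,8]. For log loss, the strongest bound we know that covers both windows and subgroups comes from specialists [9,10]. Give prior mass $1/2$ to the reviser, and divide the rest among copies of the locked model, one for each subgroup and starting time. Type I regret is then at most $\log(2mT)$ everywhere, and Type II regret rises by at most $\log2$. Shrinking this prediction towards the locked model with weight $\varepsilon$ lowers the first bound to $(1-\varepsilon)\log(2mT)$.

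For a single group, a bound on all windows is a drawdown constraint. The continuous-time theory is classical [11–13], and Dawid et al. [14] give a related game-theoretic result. The case $m=1$ of our results is a discrete-time counterpart of that theory. Our contribution concerns overlapping groups, where one prediction must satisfy many constraints.

## OBJECTIVE

We strengthen the Type I theorem of [1] to a horizon-free and dimension-free guarantee for all windows and subgroups. We also determine what this guarantee must cost in Type II regret.

## MATERIALS AND METHODS

**A Framework for Type I Regret in Windows and Subgroups**

At time $t$ we see the patient's variables and the set $S_t\subseteq\{1,\dots,m\}$ of subgroups to which the patient belongs. The locked model proposes a distribution $p^0_t$ for the binary outcome. A *base reviser*, such as MarBLR, proposes $q_t$. We deploy $p_t$ and then observe $y_t$. Procedures are deterministic, and all predicted probabilities are positive.

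Write $L$, $L_q$ and $L_{\rm locked}$ for the cumulative negative log likelihoods of $p$, $q$ and $p^0$. Let $L_{\rm Dyn,\tau}$ be that of the oracle logistic reviser with update times $\tau$. Type II regret is $L-L_{\rm Dyn,\tau}$, and the oracle's *gain* is $\Delta=L_{\rm locked}-L_{\rm Dyn,\tau}$. We use cumulative regrets throughout. Dividing by $T$ and taking positive parts gives the averages of [1].

For subgroup $g$, define the benefit, its running maximum and the drawdown by

$$G_{g,t}=\sum_{i\le t:\ g\in S_i}\log\frac{p_i(y_i)}{p^0_i(y_i)},\qquad M_{g,t}=\max_{0\le i\le t}G_{g,i},\qquad D_{g,t}=M_{g,t}-G_{g,t}.$$

Thus $D_{g,t}$ is the largest Type I regret in subgroup $g$ over windows ending at $t$. A reviser has *margin* $\gamma$ if $D_{g,t}\le\gamma$ for all $g$, all $t$ and all data.

Let $\gamma^*(m,\varepsilon)$ be the infimum of the margins that can be guaranteed, for every base reviser, together with

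$$L\le(1-\varepsilon)L_q+\varepsilon L_{\rm locked}\quad\text{at all times.}\tag{1}$$

If the base reviser has Type II regret at most $B$, then (1) gives Type II regret at most $(1-\varepsilon)B+\varepsilon\Delta$. For MarBLR, $B$ can be taken from [1, Theorem 10]. Any other base reviser can be used with its own bound.

**A Constant Guard and a Scheduled Variant**

Both guards predict

$$p_t=(1-\lambda_t)p^0_t+\lambda_tq_t.$$

The *constant guard* uses

$$\lambda_t=\frac{1-\varepsilon}{1+\sum_{g\in S_t}w(D_{g,t-1})},\tag{2}$$

where $w$ increases from $0$ to $\infty$ on $[0,\gamma)$. Appendix A specifies $w$.

A *schedule* is a $C^1$ function $\gamma_g:[0,\infty)\to(0,\infty)$ with $\gamma_g'\le1$. A reviser obeys it if $D_{g,t}\le\gamma_g(M_{g,t})$ always holds. The *scheduled guard* uses

$$\lambda_t=\left[1+\sum_{g\in S_t}\frac1{\exp\{\gamma_g(M_{g,t-1})-D_{g,t-1}\}-1}\right]^{-1}.\tag{3}$$

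## RESULTS

**Theoretical Results**

Table 1 summarizes the bounds. Formal statements and proofs are in the Appendix. Put

$$\kappa=\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon},\qquad \Gamma=\log\frac{m(1+\sqrt\varepsilon\log m)}{\varepsilon}.$$

*Table 1. Cumulative regret bounds. The first Type I bound concerns the whole population and period. All others hold in every window and subgroup. $B$ = Type II bound of the base reviser, $\Delta$ = oracle gain, $M$ = peak benefit so far in the subgroup, $C$ = any positive constant.*

| Procedure | Type I regret | Type II regret |
|---|---|---|
| MarBLR [1] | $O\big(d\log(1+\frac Td)+d\alpha T\log(1+\frac{\delta^2T}d)\big)$ | $B$ |
| Specialists [9] with shrinkage | $(1-\varepsilon)\log(2mT)$ | $(1-\varepsilon)(B+\log2)+\varepsilon\Delta$ |
| Constant guard (Theorem 4) | $\min\{\kappa(\Gamma+13),\ \log(m/\varepsilon)\}$ | $(1-\varepsilon)B+\varepsilon\Delta$ |
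| Any reviser (Theorem 8) | margin at least $\kappa(\Gamma-5)$ | if at most $\varepsilon\Delta+o(T)$ |
| Scheduled guard (Theorem 10) | $\log(1+2m/C)+2\log(1+M/2)$ | $B+C$ |

*Constant margins.* Our main result is that, for all $m\ge1$ and $\varepsilon\in(0,1)$,

$$\boxed{\ \kappa(\Gamma-5)\le\gamma^*(m,\varepsilon)\le\kappa(\Gamma+13).\ }$$

Compared with specialists, the horizon disappears and the coefficient of $\log m$ falls by the factor $(1+\sqrt\varepsilon)^2$. The lower bound shows that this coefficient is optimal and that the second-order term in $\log\log m$ is necessary.

For example, let $m\to\infty$ with margin $k\log m$, where $0<k<1$. Solving $\kappa=k$ shows that the largest fraction of the gain that can be retained tends to $4k/(1+k)^2$. A margin of $\frac13\log m$ therefore retains three quarters of the gain in the limit.

For small $\varepsilon$ we have the finer bounds

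$$\log(1/\varepsilon)+\kappa(\log m-\sqrt\varepsilon)_+\le\gamma^*(m,\varepsilon)\le\log(m/\varepsilon).$$

They coincide for $m=1$. For fixed $m$, their difference tends to zero as $\varepsilon\to0$.

*Growing margins.* The smallest worst-case value of $L-L_q$ compatible with schedules $\gamma_1,\dots,\gamma_m$ is exactly

$$C^*=\sum_{g=1}^m\int_0^\infty\frac{du}{e^{\gamma_g(u)}-1}\tag{4}$$

(Theorems 10 and 11). Take $\gamma_g(u)=\log(1+2m/C)+2\log(1+u/2)$. Then $e^{\gamma_g(u)}-1\ge(2m/C)(1+u/2)^2$, so $C^*\le C$.

With this schedule, guarded MarBLR keeps the Type II bound of [1] up to the additive constant $C$. Its Type I regret over the whole period is at most $\log(1+2m/C)$ in every subgroup. On other windows the bound grows only with the logarithm of the subgroup's peak benefit.

## DISCUSSION

The guards use only the predictions of the base reviser. Their Type I guarantees therefore hold when MarBLR is computed by a Laplace approximation, and when the features are unbounded. The prior can be chosen for Type II performance alone. The bound $B$ must be valid for the base reviser actually run, and we do not improve $B$ itself.

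The coefficient $\kappa$ has a gambling interpretation. In the diffusion model, betting a fraction $1-\sqrt\varepsilon$ of the Kelly stake keeps a fraction $1-\varepsilon$ of the optimal growth. The probability of ever losing $x$ in log wealth is then $e^{-x/\kappa}$ [15]; see also [16]. Our theorems show that the same exponent governs sure guarantees for arbitrary data.

Several limitations remain. We treat only log loss, and Type II regret is measured on the whole population, as in [1]. The lower bounds use adversarial outcomes and memberships, so a particular population may permit a smaller margin. The bounded term in $\gamma^*$ is not determined for $m\ge2$. We report no experiments.

## CONCLUSION

A reviser can be kept non-inferior to a locked model in all windows and all of $m$ overlapping subgroups, for an unlimited time. We have determined the necessary constant margin to within $18\kappa$, and the cost of growing margins exactly.

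---

# Appendix

## A. Practical implementation of the guards

Write

$$s=\sqrt\varepsilon,\qquad\rho=1-\varepsilon,\qquad a=(1+s)^{-2},\qquad\mu=\log m.$$

Then $\kappa=\rho a$, $\frac14\le a\le1$ and $as\le\frac14$. For $u\in[0,s)$ define

$$b=1-2a(s-u),\qquad c=a(s^2-u^2),\qquad J_u(v)=bv+\frac cm+a(v-u)_+^2.$$

Note that $\frac12\le b\le1$ and $c>0$. We use two weight functions in (2).

**Closed-form weight.** Take $\gamma=\log(m/\varepsilon)$ and $w(D)=(e^D-1)/(e^\gamma-e^D)$.

**Tuned weight.** Take $u=s-s/(1+s\mu)$, and define $w$ and $\gamma$ by

$$D=\kappa\int_0^{w(D)}\frac{dv}{J_u(v)},\qquad\gamma=\kappa\int_0^\infty\frac{dv}{J_u(v)}.$$

Each guard stores at most two numbers per subgroup and makes $O(1+|S_t|)$ scalar function evaluations per patient.

## B. Type I and II regret bounds

### B.1 Notation

Let

$$X_t=\prod_{i\le t}\frac{p_i(y_i)}{p_i^0(y_i)},\qquad Z_t=\prod_{i\le t}\frac{q_i(y_i)}{p_i^0(y_i)}.$$

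Inequality (1) says that $X_t\ge Z_t^\rho$. Let $D_t=(D_{g,t})_g$, and let $\mathbf 1_S$ be the indicator vector of $S$. If $x=X_t/X_{t-1}$, then

$$D_t=(D_{t-1}-\mathbf 1_{S_t}\log x)_+.\tag{5}$$

Positive parts and inequalities between vectors are coordinatewise. We write $\partial_S=\sum_{g\in S}\partial_g$.

Both the upper and the lower bounds involve the quadratic

$$H(v)=a(1+v)(v+\varepsilon)=v+a(v-s)^2=bv+c+a(v-u)^2.\tag{6}$$

### B.2 Useful results

**Lemma 1.** *Let $K$ be convex on $(0,\infty)$ and differentiable at $1$. Suppose that $K(1)>0$ and $\lambda=K(1)/K'(1)\in(0,1]$. Then $K(1-\lambda+\lambda z)\ge zK(1)$ for all $z>0$.*

*Proof.* The right side is the value at $1-\lambda+\lambda z$ of the tangent to $K$ at $1$. ∎

**Lemma 2.** *Let $K(x)=x^{1/\rho}\exp\{-V(D-\mathbf 1_S\log x)/\rho\}$. Wherever the derivatives of $V$ exist,*

$$\frac{xK'(x)}{K(x)}=\frac{1+\partial_SV}\rho,\qquad\frac{x^2K''(x)}{K(x)}=\frac{H(\partial_SV)-\kappa\,\partial_S^2V}{a\rho^2},$$

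*with these derivatives evaluated at $D-\mathbf 1_S\log x$.*

*Proof.* Logarithmic differentiation gives the first identity. With $W=\partial_SV$, a second differentiation gives

$$\frac{x^2K''}K=\frac{(1+W)^2}{\rho^2}-\frac{1+W}\rho-\frac{\partial_S^2V}\rho=\frac{(1+W)(W+\varepsilon)-\rho\,\partial_S^2V}{\rho^2}.$$

Multiply the numerator and denominator by $a$. ∎

We also use the fact that a continuous, nondecreasing, nonnegative function is convex if it is convex on the interval where it is positive.

### B.3 Type I and II regret results for the constant guard

**Lemma 3.** *Let $w:[0,\gamma)\to[0,\infty)$ be $C^1$, with $w(0)=0$ and $\int_0^\gamma w=\infty$. Suppose that $\kappa w'\le J_u(w)$ for some $u\in[0,s)$. Then the guard (2) keeps every $D_{g,t}<\gamma$ and satisfies (1).*

*Proof.* Extend $w$ by zero to negative arguments. Let $\phi(\xi)=\int_0^\xi w$ for $\xi<\gamma$, and $\phi(\xi)=\infty$ otherwise. Put $V(D)=\sum_g\phi(D_g)$, so that $V(D)=V(D_+)\ge0$.

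Consider a point where $V$ is finite and no coordinate in $S$ is zero. Put $v_g=w(D_g)$ and $W=\sum_{g\in S}v_g=\partial_SV$. Since $u$ and the $v_g$ are nonnegative, $\sum_{g\in S}(v_g-u)_+\le(W-u)_+$. Hence

$$\kappa\,\partial_S^2V\le\sum_{g\in S}J_u(v_g)\le bW+c+a(W-u)^2=H(W).\tag{7}$$

We prove by induction that

$$X_t^{1/\rho}e^{-V(D_t)/\rho}\ge Z_t.\tag{8}$$

This holds at $t=0$. Assume it at $t-1$. Since $Z_{t-1}>0$, the value $V(D_{t-1})$ is finite.

Form $K$ as in Lemma 2, with $D=D_{t-1}$ and $S=S_t$. It is continuous and nondecreasing. Where it is positive it is $C^1$, and (7) gives $K''\ge0$ except at finitely many points. So $K$ is convex.

Lemma 2 also gives $K(1)/K'(1)=\lambda_t$. The guard has $X_t/X_{t-1}=1-\lambda_t+\lambda_tZ_t/Z_{t-1}$. By (5) and Lemma 1,

$$X_t^{1/\rho}e^{-V(D_t)/\rho}=X_{t-1}^{1/\rho}K(X_t/X_{t-1})\ge X_{t-1}^{1/\rho}K(1)\frac{Z_t}{Z_{t-1}}\ge Z_t.$$

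This proves (8). It follows that $V(D_t)<\infty$, so every $D_{g,t}<\gamma$. Since $V\ge0$, it also follows that $X_t\ge Z_t^\rho$. ∎

The proof uses $m$ only through $|S_t|\le m$. It therefore covers any family of subgroups in which each patient belongs to at most $m$.

**Theorem 4 (Type I and II regret for the constant guard).** *For every base reviser, the constant guard has margin $\log(m/\varepsilon)$ with the closed-form weight, and margin at most $\kappa(\Gamma+13)$ with the tuned weight. In both cases it satisfies (1). Hence, for every $\tau$,*

$$L-L_{\rm Dyn,\tau}\le(1-\varepsilon)(L_q-L_{\rm Dyn,\tau})+\varepsilon(L_{\rm locked}-L_{\rm Dyn,\tau}).$$

*Proof.* The closed-form weight has a simple pole at $\gamma$, so its integral diverges. It satisfies

$$\kappa w'=\frac{a\rho}{1-\varepsilon/m}(1+w)\Big(w+\frac\varepsilon m\Big)\le a\Big(w^2+(1+\varepsilon)w+\frac\varepsilon m\Big)=J_0(w).$$

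The tuned weight satisfies $\kappa w'=J_u(w)$ and $\int_0^\gamma w=\kappa\int_0^\infty v\,dv/J_u(v)=\infty$. Lemma 3 thus applies to both weights. It remains to bound the tuned margin.

For $v\ge1$ we have $J_u(v)\ge H(v)-a\varepsilon\ge av(1+v)$. Therefore $\int_1^\infty dv/J_u(v)\le4\log2$.

Put $\omega=s-u=s/(1+s\mu)$. Then $c\ge as\omega$, so $m/c\le4e^\Gamma$. Since $2a\omega\le\frac12$, we also have $1/b\le1+4a\omega$. Consequently

$$\int_0^1\frac{dv}{J_u(v)}\le\frac1b\log\Big(1+\frac{bm}c\Big)\le(1+4a\omega)(\Gamma+\log5).$$

Now $\Gamma+\log5=\mu+2\log(1/s)+\log(5(1+s\mu))$, and

$$4a\omega\mu\le4,\qquad8a\omega\log\frac1s\le\frac8e,\qquad4a\omega\log(5(1+s\mu))\le\frac{\log(5(1+s\mu))}{1+s\mu}\le\log5.$$

Adding these bounds gives $\gamma/\kappa\le\Gamma+2\log5+4+8/e+4\log2<\Gamma+13$. ∎

### B.4 Lower bounds for constant margins

The *test problem* has one feature in $[-1,1]$ and arbitrary sets $S_t$. The locked logistic parameter is $0$, so $p_t^0\equiv\frac12$. Let $q_t$ be the logistic model with the fixed parameter $1$. For any $h\in[0,\frac13]$, a suitable feature makes the two values of $q_t/p_t^0$ equal to $1\pm h$.

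Call $\gamma$ *weakly attainable* if there are horizons $T_n\to\infty$ and numbers $r_n=o(T_n)$ with the following property. For each $n$, some reviser has margin $\gamma$ and satisfies

$$L\le\rho L_q+\varepsilon L_{\rm locked}+r_n\tag{9}$$

on all test sequences of length $T_n$. The reviser may depend on $n$.

If the oracle class contains the constant parameter $1$, the oracle's loss is at most $L_q$. Type II regret at most $\varepsilon\Delta+o(T)$ then implies (9), and so does (1).

We first extract a potential from an arbitrary reviser, in the spirit of the Burkholder method [17]. We then touch this potential with test functions, as in the theory of viscosity solutions [18].

**Lemma 5.** *If $\gamma$ is weakly attainable, there is a coordinatewise nonincreasing $U:\mathbb R^m\to[0,1]$ such that:*

1. *$U(0)=1$, $U(D)=U(D_+)$, and $U(D)=0$ if $\max_gD_g>\gamma$;*
2. *for all $D$ and $S$, the function $K(x)=x^{1/\rho}U(D-\mathbf 1_S\log x)$ is convex on $(0,\infty)$.*

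*Proof.* We may assume that $r_n\ge1$. Any history of length $t\le T_n$ can be completed with zero features and with outcomes to which the reviser gives probability at most $\frac12$. These rounds leave $Z$ unchanged and do not increase $X$. Thus (9) gives $Z_tX_t^{-1/\rho}\le e^{r_n/\rho}$ for every such history.

Let $c_n=\sqrt{r_n/T_n}$, which tends to zero. Define the *score* of a history as

$$A_n^{-1}Z_tX_t^{-1/\rho}e^{-c_nt},$$

where $A_n$ makes the supremum of the scores equal to $1$. The empty history shows that $A_n\ge1$. Histories of full length therefore have scores at most $\exp(r_n/\rho-\sqrt{r_nT_n})$, which tends to zero.

Let $U_n(D)$ be the supremum of the scores of histories with $D_t\ge D$, where $\sup\emptyset=0$. Put $U=\limsup_nU_n$. Monotonicity and property 1 follow directly.

Fix $D$ and $S$, and define $K_n$ from $U_n$ as $K$ is defined from $U$. These functions are nondecreasing. If $K\equiv0$, property 2 is trivial. Otherwise $K(x)\to\infty$, because $K(x)/x^{1/\rho}$ is nondecreasing. So

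$$f(z)=\inf\{x:K(x)>z\},\qquad z>0,$$

is finite and nondecreasing. Also $f(z)\ge z^\rho$, since $U\le1$.

Let $K(x)>z'>z$ and $h\in[0,\frac13]$. For infinitely many $n$, some history has $D_t\ge D-\mathbf 1_S\log x$ and score above $z'x^{-1/\rho}$. For large $n$, its length is less than $T_n$.

Append a patient with subgroup set $S$ and with $q/p^0=1\pm h$. The reviser's ratios $p/p^0$ for the two outcomes are $1\pm\nu_n$, for some $|\nu_n|<1$. By (5), the two extended histories show that

$$K_n(x(1\pm\nu_n))\ge z'(1\pm h)e^{-c_n}.$$

Pass to a subsequence on which $\nu_n\to\nu$. For either sign and every $x'>x(1\pm\nu)$, monotonicity gives $K(x')\ge z'(1\pm h)>z(1\pm h)$. Hence $f(z(1\pm h))\le x(1\pm\nu)$. Adding the two inequalities and taking the infimum over $x$ yields

$$f(z(1+h))+f(z(1-h))\le2f(z).$$

A monotone, locally midpoint concave function is concave. Since $f$ is also unbounded, it is continuous and strictly increasing. It follows that $K=f^{-1}$ on $(f(0+),\infty)$ and $K=0$ elsewhere. Thus $K$ is convex. ∎

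A *profile* of size $n$ and length $\ell$ is a right-continuous, piecewise $C^1$ function $w:[0,\ell)\to[0,\infty)$ with $w(0)=0$ and positive right derivative $w'$. It is continuous except at points $0<x_n<\dots<x_2<\ell$, where

$$w(x_j)=\frac{j-1}j\,w(x_j-).$$

A profile will serve as the slope of a test function along a path on which $n$ drawdowns rise together and are left behind one at a time.

**Lemma 6.** *Let $w_0,\dots,w_N$ be profiles with lengths $\ell_i$ and total size at most $m$. Suppose that for every choice of points $\xi_i\in[0,\ell_i)$ there is a nonempty index set $I$ with*

$$\kappa\sum_{i\in I}w_i'(\xi_i)\ge H\Big(\sum_{i\in I}w_i(\xi_i)\Big).\tag{10}$$

*Then every weakly attainable $\gamma$ is at least $\min_i\ell_i$.*

*Proof.* Suppose not, and choose $\eta>0$ with $(1+\eta)(\gamma+\eta)<\min_i\ell_i$. Replace each $w_i(\xi)$ by $w_i((1+\eta)\xi)$. The new profiles have lengths above $\gamma+\eta$, and they satisfy (10) strictly.

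*Smoothing.* The function $U$ of Lemma 5 is monotone, hence Lebesgue measurable. Convolve it with a smooth probability density supported in $(0,\eta)^m$, and average over all permutations of the coordinates. Call the result $\tilde U$.

This function is smooth and symmetric, and it retains property 2. It has $\tilde U(0)=1$, it vanishes if some $D_g\ge\gamma+\eta$, and it is constant in $D_g$ for $D_g\le0$.

On $\{\tilde U>0\}$ put $V=-\rho\log\tilde U$. Then $\partial_gV=0$ wherever $D_g=0$. By Lemma 2,

$$\kappa\,\partial_S^2V\le H(\partial_SV)\quad\text{for every }S.\tag{11}$$

*The test function.* Assign disjoint blocks of coordinates to the profiles. For a profile with jump points $x_n<\dots<x_2$, parametrize its block by

$$\xi\mapsto(\xi,\min\{\xi,x_2\},\dots,\min\{\xi,x_n\}).$$

Set the unused coordinates to zero. This defines a continuous map $\pi(\xi_0,\dots,\xi_N)\in\mathbb R^m$. Let

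$$E(\xi_0,\dots,\xi_N)=V(\pi(\xi_0,\dots,\xi_N))-\sum_i\int_0^{\xi_i}w_i,$$

with $E=\infty$ where $\tilde U\circ\pi=0$. The function $e^{-E/\rho}$ is continuous on $[0,\gamma+\eta]^{N+1}$ and equals $1$ at the origin. So $E$ attains a finite minimum there, at a point with all $\xi_i<\gamma+\eta$.

*First-order conditions.* At this point every right partial derivative of $E$ is zero. There are three cases.

- If $\xi_i=0$, this follows from $w_i(0)=0$ and from $\partial_gV=0$ at $D_g=0$.
- If $\xi_i>0$ is not a jump point, $E$ is differentiable in $\xi_i$ and the minimum is interior.
- If $\xi_i=x_j$, the first $j$ coordinates of the block are equal. By symmetry, the corresponding partial derivatives of $V$ are equal. All $j$ coordinates move to the left of $x_j$, and $j-1$ move to the right. The right derivative of $E$ is therefore $(j-1)/j$ times the left derivative. At a minimum the former is nonnegative and the latter nonpositive, so both vanish.

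*Second-order condition.* Take the set $I$ for which (10) holds strictly at the minimizer. Increase all $\xi_i$ with $i\in I$ by a common small amount. Then $\pi$ moves along a straight line, in some direction $\mathbf 1_S$.

The first derivative of $E$ along this line is zero, so its second right derivative is nonnegative. That is,

$$\partial_SV=\sum_{i\in I}w_i(\xi_i),\qquad\partial_S^2V\ge\sum_{i\in I}w_i'(\xi_i).$$

Together with the strict form of (10), this contradicts (11). ∎

For $0<\beta<1$ and $0\le\beta'<s/2$, define a profile $P(n,\beta,\beta')$ of size $n$ in three phases.

1. Rise from $0$ to $s$ according to $\kappa w'=w+aw^2+\beta$.
2. For $j=n,n-1,\dots,2$, jump from $s$ to $s(j-1)/j$, then return to $s$ according to $\kappa w'=H(w)-\beta'$.
3. Rise from $s$ to $\infty$ according to $\kappa w'=H(w)$.

Each phase includes its left endpoint. In phase 2 the derivative is positive, because $H(w)\ge w\ge s/2$.

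**Lemma 7.** *Phases 1 and 3 have total length at least $\kappa\log(1/\beta)$. Phase 2 has length at least $\kappa[(1+\beta'/s)\log n-as]$.*

*Proof.* In phases 1 and 3 we have $\kappa w'\le(1+w)(w+\beta)$. Their total length is thus at least

$$\kappa\int_0^\infty\frac{dv}{(1+v)(v+\beta)}=\frac{\kappa\log(1/\beta)}{1-\beta}\ge\kappa\log\frac1\beta.$$

For $v\in[s(j-1)/j,\,s]$, identity (6) gives

$$0<\frac{H(v)-\beta'}v\le1+\frac{as}{j(j-1)}-\frac{\beta'}s.$$

Since $1/(1+x)\ge1-x$ for $x>-1$, the return indexed by $j$ has length at least

$$\kappa\Big(1+\frac{\beta'}s-\frac{as}{j(j-1)}\Big)\log\frac j{j-1}.$$

Sum over $j$, using $\log\frac j{j-1}\le1$ and $\sum_{j\ge2}\frac1{j(j-1)}=1$. ∎

One profile gives the leading term of the lower bound. The second-order term needs a chain of profiles, in which the surplus $\beta$ of each profile cancels the deficit $\beta'$ of the next.

**Theorem 8 (Lower bound for constant margins).** *Every weakly attainable $\gamma$ satisfies*

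$$\gamma\ge\log(1/\varepsilon)+\kappa(\log m-\sqrt\varepsilon)_+\qquad\text{and}\qquad\gamma\ge\kappa(\Gamma-5).$$

*Proof.* First take a single profile of size $m$ that follows $\kappa w'=H(w)$ in all three phases. Then (10) holds with equality. Phases 1 and 3 have total length $\kappa\int_0^\infty dv/H(v)=\log(1/\varepsilon)$. By Lemma 7, phase 2 has length at least $\kappa(\mu-s)_+$. Lemma 6 gives the first bound.

If $s\mu<8$, the first bound implies

$$\gamma\ge\kappa(\log(m/\varepsilon)-1)\ge\kappa(\Gamma-1-\log9)\ge\kappa(\Gamma-5).$$

Now suppose that $s\mu\ge8$. Let $N\ge1$ be the largest integer with $2^{N+2}\le s\mu$. Set

$$\beta_0=0,\qquad\beta_i=2^is/\mu\quad(1\le i\le N),\qquad\beta_{N+1}=\varepsilon.$$

For $0\le i\le N$ we have $\beta_i\le\varepsilon/4<s/2$ and $\beta_{i+1}\le2^{i+3}s/\mu$. For these $i$, take

$$w_i=P(n_i,\beta_{i+1},\beta_i),\qquad n_i=\lfloor m2^{-i-1}\rfloor.$$

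The sizes sum to at most $m$. Since $2^{i+2}\le\mu\le\sqrt m$, they satisfy $n_i\ge m2^{-i-2}\ge\sqrt m$.

We verify (10) for arbitrary $\xi_0,\dots,\xi_N$. A single index suffices in each of these cases:

- some profile is in phase 3;
- profile $0$ is in phase 2, because $\beta_0=0$;
- profile $N$ is in phase 1, because $v+av^2+\varepsilon\ge H(v)$ for $v\ge0$.

Otherwise profile $0$ is in phase 1, profile $N$ is in phase 2, and no profile is in phase 3. So for some $i$, profile $i$ is in phase 1 and profile $i+1$ is in phase 2. Call their values $v$ and $\bar v$, and note that $\bar v\le s$. By (6),

$$H(v+\bar v)=H(\bar v)+v+av^2+2av(\bar v-s)\le\big(H(\bar v)-\beta_{i+1}\big)+\big(v+av^2+\beta_{i+1}\big).$$

This is (10) for $I=\{i,i+1\}$.

Finally, Lemma 7 gives

$$\frac{\ell_i}\kappa\ge\log\frac{m\mu}s-(2i+5)\log2+2^{i-1}\mathbf 1\{i\ge1\}-\frac14\ge\log\frac{m\mu}s-4.5,$$

since the middle expression is smallest at $i=2$. Also $\log(m\mu/s)=\Gamma-\log(1+1/(s\mu))\ge\Gamma-\frac18$. Lemma 6 completes the proof. ∎

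### B.5 Type I and II regret results for the scheduled guard

For $x\ge1$ define

$$F_g(x)=xe^{-\gamma_g(\log x)},\qquad\Lambda_g(x)=\exp\int_1^x\frac{dv}{v-F_g(v)}=x\exp\int_0^{\log x}\frac{du}{e^{\gamma_g(u)}-1}.$$

The function $\Lambda_g$ is the Azéma–Yor transform for a single drawdown constraint [13, equation (11)]. The condition $\gamma_g'\le1$ makes $F_g$ nondecreasing. Hence $\Lambda_g''=\Lambda_gF_g'/(x-F_g)^2\ge0$.

For $M\ge0$ and $G\le M$ put

$$U_g(G,M)=\frac{(1-e^{M-G-\gamma_g(M)})_+}{1-e^{-\gamma_g(M)}}\exp\int_0^M\frac{du}{e^{\gamma_g(u)}-1}.$$

Then $e^GU_g(G,M)$ is the positive part of the tangent to $\Lambda_g$ at $e^M$, evaluated at $e^G$. The next lemma shows that these single-group potentials can be multiplied.

**Lemma 9.** *Suppose that $U_g(G_g,M_g)>0$ for each $g\in S$. Let*

$$u_g(x)=U_g\big(G_g+\log x,\ \max\{M_g,G_g+\log x\}\big),\qquad K(x)=x\prod_{g\in S}u_g(x).$$

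*Then $K$ is convex, and*

$$\frac{K'(1)}{K(1)}=1+\sum_{g\in S}\frac1{\exp\{\gamma_g(M_g)-M_g+G_g\}-1}.$$

*Proof.* Each $u_g$ is continuous and nondecreasing. Up to scaling, $xu_g(x)$ follows the positive part of a tangent to $\Lambda_g$ until the point of contact, and follows $\Lambda_g$ afterwards. It is therefore convex, and it is $C^1$ where positive.

So $K$ is $C^1$ where it is positive. There, except at finitely many points,

$$K''=\sum_g(xu_g)''\prod_{k\ne g}u_k+x\sum_{g\ne k}u_g'u_k'\prod_{l\ne g,k}u_l\ge0,$$

with all indices in $S$. This proves convexity. Logarithmic differentiation at $x=1$ gives the formula. ∎

**Theorem 10 (Type I and II regret for the scheduled guard).** *For every base reviser, the guard (3) obeys all the schedules. Its Type I regret in subgroup $g$ over any period $[1,t]$ is at most $\gamma_g(0)$. Moreover,*

$$L-L_q\le\sum_{g=1}^m\int_0^{M_{g,T}}\frac{du}{e^{\gamma_g(u)}-1}\le C^*.$$

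*Proof.* Let $\Psi_t=X_t\prod_gU_g(G_{g,t},M_{g,t})$, so that $\Psi_0=1$. If $\Psi_{t-1}>0$, Lemmas 9 and 1 give $\Psi_t/\Psi_{t-1}\ge Z_t/Z_{t-1}$. By induction, $\Psi_t\ge Z_t>0$ for all $t$.

Every factor $U_g$ is therefore positive, which means that $D_{g,t}<\gamma_g(M_{g,t})$. Since $\gamma_g'\le1$, we get $-G_{g,t}<\gamma_g(M_{g,t})-M_{g,t}\le\gamma_g(0)$.

Finally, $L-L_q=\log(Z_T/X_T)\le\sum_g\log U_g(G_{g,T},M_{g,T})$. The fraction in the definition of $U_g$ is at most $1$, which gives the stated bound. ∎

**Theorem 11 (Lower bound for schedules).** *In the test problem, every reviser that always obeys the schedules has $\sup(L-L_q)\ge C^*$. The supremum is over all finite data sequences.*

*Proof.* Fix $g$, $N>0$ and $h\in(0,\frac13]$, and drop the index $g$ from $F$, $\Lambda$ and $\gamma$. Start from a history in which subgroup $g$ has not appeared. Send only patients with $S_t=\{g\}$ and $q_t/p_t^0=1\pm h$. Measure $X$ and $Z$ from this starting point, so that $X=e^{G_g}$. We choose the outcomes in stages.

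Suppose a stage starts at $(X,Z)$. Put $\bar X=\max\{X,1\}$ and $f=F(\bar X)$. The schedule and the monotonicity of $F$ force $X_t\ge f$ from now on.

If outcomes are drawn from $q$, then $(X_t-f)/Z_t$ is a nonnegative martingale, and $Z_t\to\infty$ almost surely. Stop when $Z_t$ first reaches or exceeds $(1+h)Z$. By Fatou's lemma, some outcome sequence ends at a point $(X',Z')$ with

$$\frac{X'-f}{Z'}\le\frac{X-f}Z.$$

Use that sequence. With $\zeta=Z'/Z-1\in[h,3h]$, we obtain

$$\bar X'\le\bar X+\zeta\,(\bar X-F(\bar X)).$$

Repeat until a stage ends with $X\ge e^N$. If this never happens, then $Z/X\to\infty$ and the theorem holds.

Otherwise, note that $\log\Lambda$ is increasing and $C^2$ on $[1,2e^N]$, with derivative $1/(x-F(x))$. Each stage therefore satisfies

$$\log\Lambda(\bar X')-\log\Lambda(\bar X)\le\zeta+O(\zeta^2)\le(1+O(h))\log(Z'/Z),$$

with constants depending only on $N$ and the schedule. Summing over the stages gives $\log\Lambda(e^N)\le(1+O(h))\log Z$ at the end. At that time we also have $\log X\le N+3h$. The regret accumulated in subgroup $g$ is thus

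$$\log\frac ZX\ge\log\Lambda(e^N)-N-O(h)=\int_0^N\frac{du}{e^{\gamma(u)}-1}-O(h).$$

Apply this construction to $g=1,\dots,m$ in turn. The regrets add. Let $h\to0$ and then $N\to\infty$. ∎
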